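\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The cost of Tsallis entropy exploration in a Markov regime-switching
market under bankruptcy prohibition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textsc{Abstract}:
This paper determines the cost of exploration for a mean-variance investor
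whose wealth must remain nonnegative. The market has regime-dependent
interest rates, Sharpe ratios and volatilities, and exploration is rewarded
by the Tsallis entropy of order $p>1$ at temperature $\gamma$. Without the
wealth constraint, the cost is proportional to $\gamma^{2/(p+1)}$. We prove
that under the constraint it is asymptotic to a positive constant times
$\gamma^{1/p}(\log\frac1\gamma)^{-(p+1)/(2p)}$ as $\gamma\downarrow0$.
Thus the constraint changes the order of the cost for every $p>1$, whereas
under Shannon entropy it at most doubles the leading term. We identify the
constant through a one-dimensional singular control problem and the speed
at which the classical optimal wealth approaches ruin. We also construct
asymptotically optimal policies and derive the corresponding displacement
of the efficient frontier.

\section{Introduction}

In continuous-time reinforcement learning, an agent explores by drawing
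actions from a distribution and is rewarded for the entropy of that
distribution. This formulation is due to Wang, Zariphopoulou and Zhou
\cite{WZZ}, who also defined the \emph{cost of exploration}: the loss in the
original objective caused by following the optimal exploratory policy. For
mean-variance (MV) portfolio selection with Shannon entropy, temperature
$\gamma$ and horizon $T$, Wang and Zhou \cite{WZ} found the cost to be
$\gamma T/2$. Guo, Han and Wang \cite{GHW} computed it for Choquet
regularizers. Beyond explicitly solvable models, Tang, Zhang and Zhou
\cite{TZZ} proved convergence of exploratory values as $\gamma\downarrow0$,
with a rate of order $\gamma\log\frac1\gamma$ in a uniformly elliptic
example.

Tsallis entropy was brought into this framework by Donnelly and Jaimungal
\cite{DJ}, and by Bo, Huang, Yu and Zhang \cite{BHYZ}. Chen and Gu \cite{CG}
applied it to Merton's problem, randomizing the fraction of wealth invested
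and choosing the temperature so as to preserve homogeneity. In
regime-switching markets, the classical MV problem was solved by Zhou and
Yin \cite{ZY} and its Shannon version by Chen, Li and Saunders \cite{CLS}.
Our starting point is the work of Zhang, Li, Xiong and Zhang \cite{ZLXZ},
who solved the Tsallis version explicitly for $p=2$. Their policy is
supported on an interval centered at the classical portfolio, and its cost
is proportional to $\gamma^{2/3}$. The same computation gives
$\gamma^{2/(p+1)}$ for general $p>1$.

The length of that interval does not depend on wealth. An investor with
almost nothing left explores as much as a rich one, and wealth can become
negative. In the classical theory this defect is removed by prohibiting
bankruptcy; see Bielecki, Jin, Pliska and Zhou \cite{BJPZ} for complete
markets and Li and Xu \cite{LX} for additional cone constraints. The
exploratory literature has concentrated on constraints on the action. Chau,
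Nguyen and Nguyen \cite{CNN} restrict the support of the policy. Zhang, Li
and Zhang \cite{ZLZ} and Li, Yu, Yuan and Zeng \cite{LYYZ} restrict its
mean, and the latter obtain a value error of order
$\gamma\log\frac1\gamma$. We know of no earlier determination of the cost of
Tsallis exploration under a constraint on wealth.

We therefore ask how much exploration costs in the model of \cite{ZLXZ} when
the investor must stay solvent. Let $v_\gamma$ be the minimal regularized
risk, with the trivial additive constant of the entropy removed. Our main
result, Theorem~\ref{thm:main}, is that
\[
v_\gamma-v_0\ \sim\ K\,\gamma^{1/p}
\Big(\frac1p\log\frac1\gamma\Big)^{-\frac{p+1}{2p}},
\qquad \gamma\downarrow0,
\]
with an identified constant $K\in(0,\infty)$. The cost of exploration is
asymptotically the fraction $(p-1)/p$ of this gap. For $p=2$, the order
$\gamma^{2/3}$ becomes $\gamma^{1/2}(\log\frac1\gamma)^{-3/4}$.

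The reason is that the classical optimal wealth $X^*$ collapses very quickly
on the paths where it ends at zero. We show that
$X^*_t=\exp\{-(\ell_*+o(1))/(T-t)\}$ there, for a random variable $\ell_*$.
Over a final period of length comparable to $1/\log\frac1\gamma$, this
wealth is too small to finance exploration, and a reserve must be kept. The
investor can recover part of the value of the reserve by spending it on
long-shot bets, whose expected return declines as maturity approaches. The
resulting trade-off is a singular control problem, which determines $K$.

The market is incomplete, and our proof uses neither a formula for $X^*$ nor
regularity of a value function. Several ingredients are borrowed. The
long-shot bets are the digital claims of goal-reaching and quantile hedging
\cite{Browne,FL}. The marginal value of wealth is used as in the duality
theory of Kramkov and Schachermayer \cite{KS}. The limiting problem is
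related to the optimization of powers of the volatility of a martingale,
studied by Backhoff-Veraguas and Zhang \cite{BZ}.

Section 2 sets up the problem and estimates what can be won with a small
stake. Section 3 determines the speed of ruin of the classical optimum.
Section 4 introduces the limiting problem and proves the main theorem.
Section 5 treats the cost of exploration, the efficient frontier and the
cases $p=1$ and $p=2$. Section 6 concludes.

\section{Problem Formulation and Preliminaries}

\subsection{Exploratory formulation under bankruptcy prohibition}

Let $(\Omega,\F,\mathbb F,\Pb)$ satisfy the usual conditions, with $\F_0$
trivial. It carries two Brownian motions $W,B$ and a time-homogeneous Markov
chain $\alpha$ with finite state space $\mathcal M$. These are independent,
and $(W,B,\alpha)$ is Markov with respect to $\mathbb F$. Let
$\mathbb G=(\G_t)$ be the augmented filtration of $(W,\alpha)$, and write
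$\E_S=\E[\,\cdot\mid\F_S]$. Stopping times take values in $[0,T]$.

In regime $i$ the interest rate is $r(i)$, and the stock has Sharpe ratio
$\rho(i)$ and volatility $\sigma(i)$. We write $r_t=r(\alpha_t)$, and
similarly $\rho_t,\sigma_t$. Put $\bar\rho=\max_i|\rho(i)|$,
$\underline\rho=\min_i|\rho(i)|$, and
\[
R_t=e^{\int_0^tr_u\dd u},\qquad
Z_t=R_t^{-1}e^{-\int_0^t\rho_u\dd W_u-\frac12\int_0^t\rho_u^2\dd u},\qquad
V_t=\int_0^t\operatorname{sgn}(\rho_u)(\mathrm dW_u+\rho_u\dd u).
\]
The initial wealth is $x_0$. As in \cite{ZLXZ}, we fix the Lagrange
multiplier $w$ of the mean constraint; that constraint is restored in
Corollary~\ref{cor:frontier}.

\begin{assumption}\label{ass}
We have $\sigma(i)>0$ and $\rho(i)\ne0$ for all $i$, and
$0<x_0<w\,\E[1/R_T]$.
\end{assumption}

For a constant interest rate, the last condition says that the bond alone
does not reach $w$. Throughout, $p>1$ and $k=p-1$. The letter $C$ denotes
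constants that depend only on the market, $T$, $x_0$, $w$ and $p$.

\begin{definition}
A \emph{wealth process} on $[S,T]$ is an adapted solution of
\begin{equation}\label{eq:wealth}
\mathrm dX_t=(r_tX_t+\rho_tb_t)\dd t+b_t\dd W_t+\eta_t\dd B_t,
\end{equation}
where $b,\eta$ are progressive and
$\E_S\int_S^T(b_t^2+\eta_t^2)\dd t<\infty$. It is \emph{solvent} if
$X\ge0$. A \emph{policy} is a progressive family $\pi=(\pi_t)$ of
probability densities for the amount held in the stock. It is
\emph{admissible} if \eqref{eq:wealth}, with $X_0=x_0$,
$b_t=\sigma_t\operatorname{mean}(\pi_t)$ and
$\eta_t=\sigma_t\operatorname{Var}(\pi_t)^{1/2}$, defines a solvent wealth
process $X^\pi$.
\end{definition}

Equation \eqref{eq:wealth} is the form of the exploratory dynamics used by
Bender and Thuan \cite{BT}. Combining its two noise terms into a single
Brownian integral gives the equation of \cite{ZLXZ}. We do not require
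policies to have full support. A solvent wealth process is absorbed at zero,
because $ZX$ is a nonnegative local martingale:
\begin{equation}\label{eq:deflate}
\mathrm d(Z_tX_t)=Z_t(b_t-\rho_tX_t)\dd W_t+Z_t\eta_t\dd B_t .
\end{equation}

The Tsallis entropy of a density is $(1-\int\pi^p)/k$. Up to its sign and an
additive constant, the objective of \cite{ZLXZ} is therefore
\[
J_\gamma(\pi)=\E(X^\pi_T-w)^2
+\frac\gamma k\,\E\int_0^T\!\!\int_{\mathbb R}\pi_t(a)^p\dd a\dd t .
\]
For $\gamma>0$, let $v_\gamma$ be its infimum over admissible policies. Let
$v_0$ be the infimum of $\E(X_T-w)^2$ over solvent wealth processes starting
from $x_0$.

The best shape of a policy is given by a known moment-entropy inequality
\cite{LYZ}. Let $\pi_*(a)=c\,(1-ka^2/(3p-1))_+^{1/k}$, with $c$ the
normalizing constant. This density has variance one. Put
$\kappa=\int\pi_*^p$.

\begin{lemma}\label{lem:shape}
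A density $\pi$ with standard deviation $s$ satisfies
$\int\pi^p\ge\kappa s^{-k}$, with equality for translates and dilates of
$\pi_*$. Consequently
\begin{equation}\label{eq:reduced}
v_\gamma=\inf\big\{\E(X_T-w)^2+\E P_{0,T}\big\},\qquad
P_{S,S'}:=\frac{\gamma\kappa}k\int_S^{S'}
\Big(\frac{\sigma_t}{\eta_t}\Big)^k\dd t,
\end{equation}
where the infimum is over solvent wealth processes with $X_0=x_0$ and
$\eta>0$ a.e.
\end{lemma}

\begin{proof}
By scaling, assume that $\pi$ has mean zero and variance one. Convexity
gives
\[
\int\pi^p-\int\pi_*^p\ge p\int\pi_*^k(\pi-\pi_*)
\ge pc^k\int\Big(1-\frac{ka^2}{3p-1}\Big)(\pi-\pi_*)\dd a=0.\qedhere
\]
\end{proof}

We use the martingale representation theorem for $\mathbb G$ \cite{Elliott}:
every $\mathbb G$-local martingale is a constant plus stochastic integrals
against $W$ and the compensated jump counters of $\alpha$.

\begin{lemma}\label{lem:exist}
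The value $v_0$ is attained by a unique solvent wealth process $X^*$. It is
$\mathbb G$-adapted and has $\eta=0$.
\end{lemma}

\begin{proof}
It\^o's formula for $X^2$ and the backward Gronwall inequality give
\begin{equation}\label{eq:apriori}
\sup_t\E X_t^2+\E\int_0^T(b_t^2+\eta_t^2)\dd t\le C\,\E X_T^2
\end{equation}
for every wealth process. Applied to differences, this shows that the
solvent terminal values attainable from $x_0$ form a closed convex subset of
$L^2$. Hence there is a unique minimizer. If $X$ is solvent, so is
$\E[X_t\mid\G_t]=\E[X_t\mid\G_T]$. Testing against $\mathbb G$-stochastic
integrals shows that this process solves \eqref{eq:wealth} with coefficients
$\E[b_t\mid\G_t]$ and $0$. By Jensen's inequality, its risk is no larger.
\end{proof}

\subsection{The return on a small stake}

Set $U(x)=w^2-(x-w)^2=2wx-x^2$, so that $X^*$ maximizes $\E U(X_T)$. The
next lemma gives matching bounds on what a small stake can earn in a short
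time.

\begin{lemma}\label{lem:ticket}
Let $S$ be a stopping time, $\tau=T-S$, and let $a\ge0$ be
$\F_S$-measurable.
\begin{itemize}
\item[(i)] Every solvent $X$ on $[S,T]$ satisfies
\[
\E_SU(X_T)\le2wX_Se^{C\tau}
\big(e^{|\rho_S|a\sqrt\tau}+C\tau e^{\bar\rho a\sqrt\tau}\big)
+w^2e^{-a^2/2}.
\]
\item[(ii)] There is a constant $a_0$ such that, on $\{a\ge a_0,\ \tau>0\}$,
some solvent $N$ on $[S,T]$ with $N_S=1$ and $\eta=0$ satisfies
\[
\E_SN_T\ge e^{(|\rho_S|a-C)\sqrt\tau},\qquad \E_SN_T^2\le e^{a^2/2}.
\]
We call $N$ a \emph{ticket} with parameter $a$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Put $\Theta=\exp\{C\tau+a(\int_S^T\rho_t^2\dd t)^{1/2}\}$. Given $\F_S$
and the path of $\alpha$, the integral $\int_S^T\rho\dd W$ is Gaussian.
Hence $\Pb(\Theta Z_T<Z_S\mid\F_S)\le e^{-a^2/2}$ if $C$ is large. Since
$U(x)\le\min(2wx,w^2)$,
\[
U(X_T)\le2w\,\Theta Z_TX_T/Z_S+w^2\mathbf 1_{\{\Theta Z_T<Z_S\}}.
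\]
Let $F$ be the event that $\alpha$ jumps in $(S,T]$. Then
$\Theta\le e^{C\tau}(e^{|\rho_S|a\sqrt\tau}
+e^{\bar\rho a\sqrt\tau}\mathbf 1_F)$. The process $ZX$ is a continuous
supermartingale, so $\E_S[Z_TX_T]\le Z_SX_S$. Stopping it at the first jump,
and using that the jump rates are bounded, gives
\[
\E_S[Z_TX_T\mathbf 1_F]\le C\,\E_S\int_S^TZ_tX_t\dd t\le C\tau Z_SX_S.
\]
This proves (i).

(ii) Let $\bar\Phi$ be the standard normal tail, let $a'=a-a_0$, and set
\[
N_t=\frac{R_t}{R_S\,\bar\Phi(a')}\,
\bar\Phi\Big(\frac{a'\sqrt\tau-(V_t-V_S)}{\sqrt{T-t}}\Big).
\]
By It\^o's formula, $N/R$ is its initial value plus an integral against $V$,
so $N$ solves \eqref{eq:wealth} with $\eta=0$. As $N$ is bounded given
$\F_S$, It\^o's formula for $N^2$ gives the integrability of $b$.

Given $\F_S$ and $\alpha$, the variable $(V_T-V_S)/\sqrt\tau$ is normal with
variance one and mean $h\le\bar\rho\sqrt T$. Off $F$ we have
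$h=|\rho_S|\sqrt\tau$. The first estimate follows from
$\Pb(F^c\mid\F_S)\ge e^{-C\tau}$ and
$\bar\Phi(a'-h)\ge e^{a'h-h^2/2}\bar\Phi(a')$. For the second, we use
$\bar\Phi(x)\le e^{-x_+^2/2}$ and
$\bar\Phi(a')\ge(2\pi)^{-1/2}e^{-(a'+1)^2/2}$ to get
\[
\E_SN_T^2\le C\,\frac{\bar\Phi(a'-\bar\rho\sqrt T)}{\bar\Phi(a')^2}
\le Ce^{a'^2/2+Ca'}\le e^{a^2/2},
\]
provided $a_0$ is large enough.
\end{proof}

\section{Marginal Value of Wealth and Speed of Ruin in the Regime-switching
Market}

Define the c\`adl\`ag $\mathbb G$-adapted martingales
\[
m_t=\E_t[U'(X^*_T)X^*_T],\qquad\psi_t=\E_t[(X^*_T)^2],
\]
and note that $\E_tU(X_T^*)=m_t+\psi_t$. On $\{X^*_t>0\}$, put
\[
Y_t=\frac{m_t}{X^*_t},\qquad \ell_t=(T-t)\log^+\frac1{X^*_t}.
\]
The following lemma shows that $Y$ acts as the marginal value of wealth. It
need not be positive when the interest rate depends on the regime.

\begin{lemma}\label{lem:Y}
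Let $S\le S'$ be stopping times with $X^*_{S'}>0$ a.s., and let $N$ be
solvent on $[S,T]$. Then
\begin{equation}\label{eq:super}
\E_S[U'(X_T^*)N_T]\le\E_S[Y_{S'}N_{S'}]\le Y_SN_S,
\qquad \E|Y_{S'}|\le C.
\end{equation}
\end{lemma}

\begin{proof}
Take $F\in\F_S$ on which $N_S>0$, and on which $X^*_S/N_S$ and the
conditional $L^2$ norms of the coefficients of $N$ are bounded. Define $X$
by replacing $X^*$ with $X^*_SN/N_S$ after $S$ on $F$. The first-order
condition $\E[U'(X^*_T)(X_T-X^*_T)]\le0$, for all such $F$, gives
\begin{equation}\label{eq:foc}
\E_S[U'(X^*_T)N_T]\le Y_SN_S.
\end{equation}
This is trivial on $\{N_S=0\}$. Applying \eqref{eq:foc} at $S'$ gives the
first inequality in \eqref{eq:super}.

Next apply \eqref{eq:foc} to the process that follows $N$, except that it
continues as $N_{S'}X^*/X^*_{S'}$ after $S'$ on
$\{N_{S'}\le nX^*_{S'}\}$. As $n\to\infty$, the left side increases to
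$\E_S[Y_{S'}N_{S'}]$, which gives the second inequality. Finally, take
$N=R$. Then $Y_{S'}R_{S'}$ has mean at most $Y_0$ and dominates
$\E_{S'}[U'(X^*_T)R_T]$, so it is bounded in $L^1$.
\end{proof}

\begin{lemma}\label{lem:est}
Let $S$ be a stopping time with $X^*_S>0$ a.s. On $\{S<T\}$ the following
hold.
\begin{itemize}
\item[(i)] $Y_S\le Ce^{\bar\rho\sqrt{2\ell_S}}$ and
$\psi_S\le CX^*_S(e^{\bar\rho\sqrt{2\ell_S}}+X^*_S)$.
\item[(ii)] There is a constant $x_1\in(0,1)$ such that
$Y_S\ge C^{-1}e^{|\rho_S|\sqrt{2\ell_S}}$ whenever $X^*_S\le x_1$.
\item[(iii)] For each $n$, on $\{\ell_S\le n\}$ we have
$Y_S=2we^{|\rho_S|\sqrt{2\ell_S}}+o(1)$ as $X^*_S\to0$. The error is bounded
by a deterministic function of $n$ and $X^*_S$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $x=X^*_S$, $\tau=T-S$ and $d=(2\log^+\frac1x)^{1/2}$, so that
$d\sqrt\tau=\sqrt{2\ell_S}$. Lemma~\ref{lem:ticket}(i) with $a=d+1$ gives
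\begin{equation}\label{eq:Yup}
Y_S+\frac{\psi_S}x\le2we^{C\sqrt\tau}
\big(e^{|\rho_S|\sqrt{2\ell_S}}+C\tau e^{\bar\rho\sqrt{2\ell_S}}\big)
+w^2e^{-d}.
\end{equation}
This bounds $Y_S$. By \eqref{eq:foc} with $N=R$, we have
$Y_S\ge-C\sqrt{\psi_S}$. Thus
$\psi_S\le Cxe^{\bar\rho\sqrt{2\ell_S}}+Cx\sqrt{\psi_S}$, and (i) follows.

For small $x$, let $N$ be a ticket with $a=d-\bar\rho\sqrt T-1$. By (i),
$\psi_Se^{a^2/2}\le Ce^{-d}$. Hence \eqref{eq:foc} and the Cauchy--Schwarz
inequality give
\begin{equation}\label{eq:Ylow}
Y_S\ge2w\,\E_SN_T-2\,\E_S[X^*_TN_T]
\ge2we^{|\rho_S|\sqrt{2\ell_S}-C\sqrt\tau}-Ce^{-d/2}.
\end{equation}
This proves (ii). If $\ell_S\le n$ and $x\to0$, then $d\to\infty$ and
$\tau\le2n/d^2\to0$. So (iii) follows from \eqref{eq:Yup} and
\eqref{eq:Ylow}.
\end{proof}

\begin{theorem}[Speed of ruin]\label{thm:ruin}
Almost surely, $X^*_t>0$ for all $t<T$, and the limits
$Y_*=\lim_{t\uparrow T}Y_t$ and $\ell_*=\lim_{t\uparrow T}\ell_t$ exist and
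are finite. We have $\ell_*=0$ on $\{X^*_T>0\}$ and
$Y_*=2we^{|\rho_T|\sqrt{2\ell_*}}$ on $\{X^*_T=0\}$. Moreover,
\[
\E e^{|\rho_T|\sqrt{2\ell_*}}<\infty,\qquad\Pb(\ell_*>0)>0.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the limits.} For $x<\min(x_0,x_1)$, let
$S(x)=\inf\{t:X^*_t\le x\}\wedge T$. Lemmas~\ref{lem:Y} and
\ref{lem:est}(ii) give
\begin{equation}\label{eq:moments}
\E\exp\big\{\underline\rho\sqrt{2\ell_{S(x)}}\big\}\le C.
\end{equation}
Since $\ell_{S(x)}=(T-S(x))\log\frac1x$, it follows that $S(x)\uparrow T$
a.s.\ as $x\downarrow0$. Thus $X^*>0$ on $[0,T)$. By the optional section
theorem, the estimates of Lemma~\ref{lem:est} now hold simultaneously for
all $t<T$.

By Lemma~\ref{lem:Y}, $RY$ is an $L^1$-bounded supermartingale on $[0,T)$.
Hence $Y_*$ exists, is integrable, and satisfies $Y_*\ge U'(X^*_T)$. On
$\{X^*_T>0\}$, clearly $\ell_t\to0$. On $\{X^*_T=0\}$,
Lemma~\ref{lem:est}(ii) shows that $\ell_t$ stays bounded. As $\alpha$ is
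a.s.\ constant near $T$, Lemma~\ref{lem:est}(iii) gives the convergence of
$\ell_t$ and the formula for $Y_*$. The exponential moment follows.

\emph{Step 2: the dynamics of $Y$.} Let $N$ be any wealth process on
$[0,T]$, and let $S_n$ be the first time that $X^*\le1/n$ or $|N|\ge n$,
capped at $T-1/n$. For large $n$, the processes $X^*\pm N/n^2$, continued in
the bond after $S_n$, are solvent. Their products with $Y$ are
supermartingales up to $S_n$, while $YX^*=m$ is a martingale. Therefore $YN$
is a local martingale on $[0,T)$.

Apply this to $N=R$ and to $N=R(W+\int\rho\dd t)$. It shows that
$\hat Y=RY$ is a $\mathbb G$-local martingale whose integrand against $W$ is
$-\rho\hat Y$. By the representation theorem,
\begin{equation}\label{eq:qv}
\mathrm d[\hat Y]_t=\rho_t^2\hat Y_t^2\dd t+(\Delta\hat Y_t)^2,
\end{equation}
and $\hat Y$ jumps only when $\alpha$ does.

\emph{Step 3: nondegeneracy.} Suppose that $\ell_*=0$ a.s. Fix $t_0<T$. Let
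$S$ be the first time in $[t_0,T)$ at which $\ell_t=1$, with $S=T$ if there
is none. Let $S'$ be the next exit time of $\ell$ from $(\frac12,2)$. Then
$S'<T$ on $\{S<T\}$, and $X^*\le e^{-1/(2(T-t_0))}$ on $[S,S']$.

For $t_0$ near $T$, Lemma~\ref{lem:est}(iii) has two consequences on
$\{S<T\}$. First, $|\hat Y|\le C$ on $[S,S']$. Second,
$|\hat Y_{S'}-\hat Y_S|\ge C^{-1}$ if $\alpha$ does not jump after $S$, an
event of conditional probability at least $\frac12$. Together with
\eqref{eq:qv}, these give
\[
C^{-1}\Pb(S<T)\le\E[(\hat Y_{S'}-\hat Y_S)^2;S<T]\le C(T-t_0)\Pb(S<T).
\]
So $\Pb(S<T)=0$ for some $t_0<T$. As $\ell$ is continuous and tends to zero,
$\ell<1$ on $[t_0,T)$. By Lemma~\ref{lem:est}(i), $Y\le C$ there.

For $c>0$, consider the wealth process $N_t=R_te^{-cV_t-c^2t/2}$, whose
supremum is integrable. Localizing $YN$ and using $Y\le C$, we get for
$t\in[t_0,T)$
\[
Y_tN_t\le C\,\E_tN_T\le CN_te^{-c\underline\rho(T-t)}.
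\]
Letting $c\to\infty$ gives $Y_t\le0$. Hence $U'(X^*_T)\le Y_*\le0$, that is,
$X^*_T\ge w$. But then $x_0\ge\E[Z_TX^*_T]\ge w\,\E[1/R_T]$, contrary to
Assumption~\ref{ass}.
\end{proof}

\section{Vanishing-temperature Asymptotics under Tsallis Entropy}

\subsection{The limiting problem and the main theorem}

We rescale the final period to $[0,1]$. For $\zeta>0$, let
\[
f_\zeta(s)=e^{\zeta\sqrt{1-s}},\qquad g_\zeta(s)=-f_\zeta'(s)>0 .
\]
Here $f_\zeta(s)$ will be the expected return on a ticket bought at time
$s$, so $g_\zeta$ is the rate at which an unspent reserve loses value.

\begin{definition}
A \emph{plan} consists of a filtered probability space with time set
$[0,1]$, a Brownian motion $\beta$ of that filtration, and a nonnegative
process $M=L-D$. Here $L$ is a square-integrable martingale with
$\mathrm d\langle L,\beta\rangle_s=u_s\dd s$ and $u>0$ a.e., and $D$ is
nonnegative, adapted, right-continuous, nondecreasing and square-integrable.
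The cost of the plan and the value of the problem are
\[
I_\zeta=\E\int_0^1\Big(g_\zeta(s)M_s+\frac{u_s^{-k}}k\Big)\dd s,
\qquad\Lambda(\zeta)=\inf_{\text{plans}}I_\zeta .
\]
A plan is \emph{simple} if its filtration is generated by $\beta$ and
\[
M_s=\xi+\int_0^su\dd\beta-\sum_{s_j\le s}D_j,
\]
with finitely many deterministic times $s_j\in(0,1)$ and withdrawals
$D_j\ge0$.
\end{definition}

\begin{lemma}\label{lem:plan}
\begin{itemize}
\item[(i)] The infimum $\Lambda(\zeta)$ may be taken over simple plans.
\item[(ii)] With $\bar\Lambda(\zeta)=\frac pk\,p^{k/(2p)}(e^\zeta-1)^{k/p}$,
\[
\Big(\frac{p-1}{2p}\Big)^{\frac{p-1}p}\Big(\frac{p+1}{2p}\Big)^{\frac{p+1}p}
\bar\Lambda(\zeta)\le\Lambda(\zeta)\le\bar\Lambda(\zeta).
\]
\item[(iii)] The function $\Lambda$ is continuous. Given $\delta>0$ and a
compact subset of $(0,\infty)$, there is a finite list of simple plans that
contains a $\delta$-optimal plan for every $\zeta$ in the subset.
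\end{itemize}
\end{lemma}

\begin{proof}
(i) Replace $D_s$ by $D_{\lfloor ns\rfloor/n}$ for $s<1$, and make no
withdrawal at time $1$. This increases $M$, and the added cost tends to zero
as $n\to\infty$ by dominated convergence. Now take conditional expectations
given the path of $\beta$. They preserve adaptedness, because the increments
of $\beta$ are independent of the past. Testing against integrals with
respect to $\beta$ shows that $L$ becomes
$\E L_0+\int\E[u_s\mid\beta]\dd\beta_s$. The resulting plan is simple. It
has the same $\E M_s$, and its cost is no larger by Jensen's inequality.

(ii) We use
$\min_{x>0}(c_1x+c_2x^{-k}/k)=\frac pk\,c_1^{k/p}c_2^{1/p}$. For the upper
bound, take $D=0$, $M_0=\xi$ and $\mathrm dM=u\dd\beta$ with
$u_s=M_s/\sqrt{p(1-s+\delta)}$. Then $\E M_s=\xi$ and
$\E u_s^{-k}=(p(1+\delta))^{k/2}\xi^{-k}$. Optimize over $\xi$ and let
$\delta\downarrow0$.

For the lower bound, let
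$\varphi(s,x)=p^{k/2}(1-s)^{(p+1)/2}(x+\delta)^{-k}$. Writing
$u=y(x+\delta)/\sqrt{p(1-s)}$, we find
\[
\varphi_s+\tfrac12u^2\varphi_{xx}+u^{-k}
=\frac\varphi{1-s}\Big(\frac k2y^2+y^{-k}-1-\frac k2\Big)\ge0 .
\]
Withdrawals increase $\varphi$, and $\varphi(1,\cdot)=0$. For a simple plan,
It\^o's formula and Jensen's inequality thus give, as $\delta\downarrow0$,
\[
\E\int_s^1u_t^{-k}\dd t\ge p^{k/2}(1-s)^{(p+1)/2}(\E M_s)^{-k}.
\]
Take $s=1-\theta^2$ with $\theta=(p+1)/(2p)$. Since $\E M$ is nonincreasing,
\[
\E\int_0^sg_\zeta M\dd t\ge(e^\zeta-e^{\theta\zeta})\E M_s
\ge(1-\theta)(e^\zeta-1)\E M_s .
\]
Combining the two estimates and minimizing over $\E M_s$ proves the bound.

(iii) As $\zeta'\to\zeta>0$, the ratio $g_{\zeta'}/g_\zeta$ tends to one
uniformly on $[0,1)$. Hence $I_{\zeta'}/I_\zeta\to1$ uniformly over plans of
finite cost. Both claims follow, the second by (i) and compactness.
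\end{proof}

For $\gamma<1$, $i\in\mathcal M$ and $\ell>0$, define
\[
\lambda=\frac1p\log\frac1\gamma,\qquad
\eps=\gamma^{1/p}\lambda^{-\frac{p+1}{2p}},
\]
\[
h_i(\ell)=\kappa^{1/p}(2w\sigma(i))^{k/p}\ell^{\frac{p+1}{2p}},\qquad
H_i(\ell)=h_i(\ell)\,\Lambda\big(|\rho(i)|\sqrt{2\ell}\big).
\]
With $H_i(0)=0$, the function $H_i$ is continuous on $[0,\infty)$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, for every $p>1$,
\[
\lim_{\gamma\downarrow0}\frac{v_\gamma-v_0}\eps
=K:=\E\big[H_{\alpha_T}(\ell_*)\big]\in(0,\infty).
\]
Moreover, there are admissible policies $\pi^\gamma$ such that
$J_\gamma(\pi^\gamma)=v_\gamma+o(\eps)$ and
$\E(X_T^{\pi^\gamma}-X^*_T)^2=o(\eps)$.
\end{theorem}

By Lemma~\ref{lem:plan}(ii), $0<H_i(\ell)\le Ce^{|\rho(i)|\sqrt{2\ell}}$ for
$\ell>0$. Hence $0<K<\infty$ by Theorem~\ref{thm:ruin}. The next two
subsections prove the remaining assertions, using the form
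\eqref{eq:reduced} of $v_\gamma$. Both rely on $\log\frac1\eps\sim\lambda$
and on the following identity, which fixes the size $\mu$ of the reserve:
\begin{equation}\label{eq:scale}
\mu=\frac{\eps h_i(\ell)}{2w}\quad\Longrightarrow\quad
\gamma\kappa\,\sigma(i)^k(\ell/\lambda)^{\frac{p+1}2}\mu^{-k}=2w\mu .
\end{equation}
Given a stopping time $S$, on $\{S<T\}$ we write $\tau=T-S$,
$t(s)=S+s\tau$ and $\beta_s=(B_{t(s)}-B_S)/\sqrt\tau$.

\subsection{The lower bound}

\begin{proposition}\label{pro:lower}
We have $\liminf_{\gamma\downarrow0}(v_\gamma-v_0)/\eps\ge K$.
\end{proposition}

\begin{proof}
Fix $t_1<T$, $\delta>0$, and a positive $\F_{t_1}$-measurable variable
$\hat\ell$ with finitely many values. For small $\gamma$, the time
$S=T-\hat\ell/\lambda$ is a stopping time. Let $X$ be any competitor in
\eqref{eq:reduced} with finite cost. All error terms below are uniform in
$X$.

\emph{Step 1: localization.} We have $\E U(X^*_T)=m_0+\E\psi_S$, and
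$\E[Y_SX_S]\le m_0$ by Lemma~\ref{lem:Y}. Hence
\[
\E(X_T-w)^2-v_0\ge\E\big[\psi_S+Y_SX_S-\E_SU(X_T)\big].
\]
The bracket is nonnegative, by \eqref{eq:foc} and the tangent inequality
$U(X_T)\le(X^*_T)^2+U'(X^*_T)X_T$. We may therefore restrict it to an event
in $\F_S$ and then drop $\psi_S$. This gives
\begin{equation}\label{eq:local}
\E(X_T-w)^2+\E P_{0,T}-v_0
\ge\sum_{\ell,i}\E\big[Y_SX_S-U(X_T)+P_{S,T};\,F_{\ell,i}\big],
\end{equation}
where $F_{\ell,i}=\{\hat\ell=\ell,\ \alpha_S=i,\
Y_S\ge2we^{|\rho(i)|\sqrt{2\ell}}+\delta\}$.

\emph{Step 2: rescaling.} Fix one such event of positive probability, and
let $\Pb',\E'$ denote conditioning on it. Put
$\zeta=|\rho(i)|\sqrt{2\ell}$, take $\mu$ from \eqref{eq:scale}, and set
\[
M_s=\frac{Z_{t(s)}X_{t(s)}}{\mu Z_S},\qquad
u_s=\frac{\sqrt\tau\,Z_{t(s)}\eta_{t(s)}}{\mu Z_S}.
\]
By \eqref{eq:deflate}, $M$ is a nonnegative continuous local martingale with
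$\mathrm d\langle M,\beta\rangle=u\dd s$. For a constant $n$ chosen below,
let $\nu$ be the first $s$, capped at $1$, at which
\[
M_s\ge n,\quad\text{or}\quad\alpha_{t(s)}\ne i,\quad\text{or}\quad
|Z_{t(s)}/Z_S-1|\ge\lambda^{-1/4}.
\]
The stopped process is bounded by $n\vee M_0$, so it is a square-integrable
martingale. Since $\tau=\ell/\lambda$, maximal inequalities and the bounded
jump rates give
\begin{equation}\label{eq:nu}
\Pb'(\nu<1)\le\E'M_0/n+o(1),\qquad
\E'[M_\nu;\alpha_{t(\nu)}\ne i]\le C\tau\,\E'M_0 .
\end{equation}

Apply Lemma~\ref{lem:ticket}(i) at time $t(\nu)$, with
$a=(2\log\frac1\eps)^{1/2}+1$. We have $e^{-a^2/2}=o(\eps)$,
$a\sqrt{T-t(\nu)}=\sqrt{2\ell(1-\nu)}+o(1)$ and
$X_{t(\nu)}=(1+o(1))\mu M_\nu$. By \eqref{eq:nu},
\[
\E'U(X_T)\le2w\mu\,\E'[f_\zeta(\nu)M_\nu]+o(\eps)(1+\E'M_0).
\]
Moreover, $Y_SX_S\ge(2wf_\zeta(0)+\delta)\mu M_0$, and the martingale
property gives
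\[
f_\zeta(0)\E'M_0-\E'[f_\zeta(\nu)M_\nu]=\E'\int_0^\nu g_\zeta M\dd s .
\]
Finally, \eqref{eq:scale} gives
$P_{S,T}\ge(1-o(1))\,2w\mu\int_0^\nu u^{-k}\dd s/k$. Altogether,
\begin{equation}\label{eq:lowmain}
\begin{split}
\E'[Y_SX_S-U(X_T)+P_{S,T}]
\ge{}&(1-o(1))\,2w\mu\,\E'\int_0^\nu\Big(g_\zeta M+\frac{u^{-k}}k\Big)\dd s\\
&+(\delta-o(1))\,\mu\,\E'M_0-o(\eps).
\end{split}
\end{equation}

\emph{Step 3: comparison with a plan.} Fix $\delta'>0$. Consider the plan
that follows $M+\delta'$ before $\nu$, withdraws $M_\nu$ at $\nu$, and then
follows $\delta'e^{\beta_s-\beta_\nu-(s-\nu)/2}$. It shows that
\[
\Lambda(\zeta)\le\E'\int_0^\nu\Big(g_\zeta M+\frac{u^{-k}}k\Big)\dd s
+\delta'e^\zeta+C\delta'^{-k}\,\Pb'(\nu<1).
\]
Choose $n$ with $2wC\delta'^{-k}/n\le\delta/2$, and insert this estimate and
\eqref{eq:nu} into \eqref{eq:lowmain}. For small $\gamma$ the total
coefficient of $\E'M_0$ is nonnegative. The left side of \eqref{eq:lowmain}
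is thus at least $2w\mu(\Lambda(\zeta)-\delta'e^\zeta)-o(\eps)$. As
$\delta'$ is arbitrary, it is at least $\eps(H_i(\ell)-o(1))$.

\emph{Step 4: passage to the limit.} As $\gamma\downarrow0$, we have
$Y_S\to Y_*$ and $\alpha_S\to\alpha_T$ a.s. Apply Fatou's lemma to
\eqref{eq:local}, let $\delta\downarrow0$, and use the formula for $Y_*$ in
Theorem~\ref{thm:ruin}. This yields
\[
\liminf_{\gamma\downarrow0}\frac{v_\gamma-v_0}\eps
\ge\E\big[H_{\alpha_T}(\hat\ell);\,\hat\ell<\ell_*\big].
\]
Fix $\theta\in(0,1)$. Discretizing $\theta\ell_{t_1}$ and letting
$t_1\uparrow T$, we obtain a sequence of permitted variables $\hat\ell$ that
converges a.s.\ to $\theta\ell_*$. By Fatou's lemma, the lower limit is at
least $\E H_{\alpha_T}(\theta\ell_*)$. Let $\theta\uparrow1$ and apply
Fatou's lemma once more.
\end{proof}

\subsection{Asymptotically optimal policies}

The construction has two phases. Until $X^*$ becomes very small, we explore
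by multiplying it by an independent martingale. After that, exploration is
carried out by a separate fund.

\begin{proposition}\label{pro:upper}
For each integer $n\ge2$ there are competitors $X=X^{\gamma,n}$ in
\eqref{eq:reduced} such that $\E(X_T-X^*_T)^2=o(\eps)$ and
\[
\limsup_{\gamma\downarrow0}\frac{\E(X_T-w)^2+\E P_{0,T}-v_0}\eps
\le K+Cn^{-1/2}.
\]
\end{proposition}

\begin{proof}
Let $A=\exp(\lambda^{2/3})$. Every positive power of $A$ dominates
$e^{C\sqrt\lambda}$, while $\log A=o(\lambda)$. Let $S=S(A\eps)$ be the
first time that $X^*\le A\eps$, capped at $T$. By Theorem~\ref{thm:ruin},
$\ell_S\to\ell_*$ and $\alpha_S\to\alpha_T$ a.s. Also
$\tau=(1+o(1))\ell_S/\lambda$ with a deterministic error, and
Lemma~\ref{lem:est}(i) gives
\begin{equation}\label{eq:psi}
\psi_t\le CX^*_t\big(e^{C\sqrt\lambda}+X^*_t\big),\qquad t\le S.
\end{equation}
Constants $C_n$ and error terms below may depend on $n$.

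\emph{Step 1: the first phase.} For $t\le S$, set
\[
\theta_t=A^{-1/4}(\eps/X^*_t)^{1/2}\le A^{-3/4},\qquad
\mathcal E_t=e^{\int_0^t\theta\dd B-\frac12\int_0^t\theta^2\dd u},\qquad
X_t=\tfrac12X^*_t(1+\mathcal E_t).
\]
Given $\G_T$, the variable $\mathcal E_t$ is lognormal, with mean one and
bounded moments of each real order. Hence $X$ is a solvent wealth process up
to $S$, with
$\eta_t=\frac12X^*_t\theta_t\mathcal E_t\ge\frac12\eps A^{1/4}\mathcal E_t$.
It follows that
\[
\E P_{0,S}\le C\gamma\eps^{-k}A^{-k/4}
=C\eps\lambda^{(p+1)/2}A^{-k/4}=o(\eps).
\]
By \eqref{eq:psi}, for small $\gamma$,
\begin{equation}\label{eq:first}
\begin{split}
\E\big[(X^*_T)^2(\mathcal E_S-1)^2\big]
&=\E\big[(X^*_T)^2\big(e^{\int_0^S\theta^2\dd t}-1\big)\big]
\le2\,\E\int_0^S\theta_t^2\psi_t\dd t\\
&\le C\eps A^{-1/2}e^{C\sqrt\lambda}=o(\eps).
\end{split}
\end{equation}

\emph{Step 2: splitting off a fund.} On $\{S<T\}$ we construct below a
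solvent wealth process $\Xi$ on $[S,T]$, with $\eta>0$ and
\begin{equation}\label{eq:fund}
\Xi_S\le C_n\eps,\qquad\E_S\Xi_T^2\le C_n\eps A^{-2}.
\end{equation}
On $\{S=T\}$, set $\Xi=0$. For $t\ge S$, put
\[
X_t=X^*_t\Big(\frac{1+\mathcal E_S}2-\frac{\Xi_S}{X^*_S}\Big)+\Xi_t .
\]
This is solvent for small $\gamma$, because $\Xi_S/X^*_S\le C_n/A$. By
\eqref{eq:psi}, \eqref{eq:fund} and the Cauchy--Schwarz inequality,
\[
\E\Big[\Big(\frac{\Xi_SX^*_T}{X^*_S}\Big)^2\Big]+\E\Xi_T^2+\E[X^*_T\Xi_T]
\le C_n\eps A^{-1/2}e^{C\sqrt\lambda}=o(\eps).
\]
With \eqref{eq:first}, this gives $\E(X_T-X^*_T)^2=o(\eps)$. Now expand
\[
\E(X_T-w)^2-v_0=-\E[U'(X^*_T)(X_T-X^*_T)]+\E(X_T-X^*_T)^2
\]
and use $\E[\mathcal E_S\mid\G_T]=1$. We obtain
\begin{equation}\label{eq:total}
\E(X_T-w)^2+\E P_{0,T}-v_0=\E Q+o(\eps),\qquad
Q:=Y_S\Xi_S-2w\,\E_S\Xi_T+\E_SP_{S,T}.
\end{equation}

\emph{Step 3: the fund on $\{1/n\le\ell_S\le n\}$.} Let $i=\alpha_S$ and
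$\zeta=|\rho_S|\sqrt{2\ell_S}$, and take $\mu$ from \eqref{eq:scale} with
$\ell=\ell_S$. By Lemma~\ref{lem:plan}(iii), we can select measurably, from
a finite list independent of $\gamma$, a simple plan with
\[
h_i(\ell_S)I_\zeta\le H_i(\ell_S)+1/n .
\]
Drive this plan by $\beta$. At time $t(s)$ the fund holds the reserve
$\mu M_sR_{t(s)}/R_S$. At time $t(s_j)$, the amount
$\mu D_jR_{t(s_j)}/R_S$ leaves the reserve and buys tickets, with the
parameter $a$ given by $e^{a^2/2}=1/(A^2\eps)$. Let $\Xi$ be the reserve
plus the tickets. It is a solvent wealth process with $\Xi_S=\mu\xi$, and
\eqref{eq:fund} follows from Lemma~\ref{lem:ticket}(ii).

We have $a\sim\sqrt{2\lambda}$. A ticket bought at $t(s_j)$ in regime $i$
therefore has conditional mean at least $f_\zeta(s_j)-o(1)$. Given $\F_S$,
the chain is independent of $\beta$ and jumps with probability $o(1)$. With
expectations of plan variables taken over $\beta$ only, we get
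\[
\E_S\Xi_T\ge\mu\Big(\E M_1+\sum_jf_\zeta(s_j)\E D_j\Big)-o(\eps)
=\mu\Big(e^\zeta\xi-\E\int_0^1g_\zeta M\dd s\Big)-o(\eps).
\]
Lemma~\ref{lem:est}(iii) gives $Y_S\Xi_S=2w\mu e^\zeta\xi+o(\eps)$. Since
$\eta_{t(s)}=\mu u_sR_{t(s)}/(R_S\sqrt\tau)$, the same independence and
\eqref{eq:scale} give
$\E_SP_{S,T}=2w\mu\,\E\int_0^1u^{-k}\dd s/k+o(\eps)$. Hence, uniformly on
this event,
\[
Q\le2w\mu I_\zeta+o(\eps)\le\eps\big(H_{\alpha_S}(\ell_S)+1/n+o(1)\big).
\]
The right side divided by $\eps$ is bounded on the event. By the reverse
Fatou lemma, the event contributes at most $K+1/n$ to $\limsup\E Q/\eps$.

\emph{Step 4: the fund on the rest of $\{S<T\}$.} Here we take
\[
\mu=\eps\min(\ell_S^{1/2},\ell_S^{-1})\le\eps n^{-1/2},\qquad
\Xi_{t(s)}=\mu e^{\beta_s-s/2}R_{t(s)}/R_S .
\]
Then \eqref{eq:fund} holds, and
$\E_SP_{S,T}\le C\gamma\tau^{(p+1)/2}\mu^{-k}$. This is at most
$C\eps\ell_S$ if $\ell_S<1/n$, and at most $C\eps\ell_S^{(3p-1)/2}$ if
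$\ell_S>n$. In both cases
\[
Q\le\eps n^{-1/2}|Y_S|+C\eps(1+\ell_S^{2p})/n .
\]
By \eqref{eq:super} and \eqref{eq:moments}, this event contributes at most
$Cn^{-1/2}$ to $\E Q/\eps$. The proposition now follows from
\eqref{eq:total}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Propositions~\ref{pro:lower} and \ref{pro:upper} give the limit. For the
last assertion, let $n=n(\gamma)\to\infty$ sufficiently slowly in
Proposition~\ref{pro:upper}. Take for $\pi^\gamma_t$ the translate and
dilate of $\pi_*$ with mean $b_t/\sigma_t$ and standard deviation
$\eta_t/\sigma_t$.
\end{proof}

\section{Applications and Examples}

We first separate the loss in the original objective from the entropy term.

\begin{corollary}[Cost of exploration]\label{cor:cost}
If admissible policies satisfy $J_\gamma(\pi^\gamma)=v_\gamma+o(\eps)$, then
\[
\E(X^{\pi^\gamma}_T-w)^2-v_0\ \sim\ \frac{p-1}p\,K\eps .
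\]
\end{corollary}

\begin{proof}
Let $\eps y_\gamma$ be the entropy term in $J_\gamma(\pi^\gamma)$. For $c>0$
we have $J_{c\gamma}(\pi^\gamma)\ge v_{c\gamma}$. Theorem~\ref{thm:main},
applied at $\gamma$ and $c\gamma$, gives
$(c-1)y_\gamma\ge(c^{1/p}-1)K-o(1)$. Letting $c\to1$ from both sides shows
that $y_\gamma\to K/p$.
\end{proof}

\begin{remark}
Without the wealth constraint, completing the square with the quadratic
value function of \cite{ZLXZ} writes the excess risk as
$\E\int_0^T\phi(t,\alpha_t)[(b_t-\hat b_t)^2+\eta_t^2]\dd t$. Here $\hat b$
is the classical feedback, and $\phi>0$ does not depend on $\gamma$.
Minimizing pointwise in \eqref{eq:reduced} gives a cost proportional to
$\gamma^{2/(p+1)}$. The ratio of the constrained to the unconstrained cost
therefore diverges like
$\gamma^{-\frac{p-1}{p(p+1)}}(\log\frac1\gamma)^{-\frac{p+1}{2p}}$.
\end{remark}

Next we restore the mean constraint. Let $F_0(z)$ be the least variance of a
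solvent terminal wealth with initial value $x_0$ and mean $z$. Let
$F_\gamma(z)$ be the infimum of
$\operatorname{Var}X^\pi_T+\frac\gamma k\E\int_0^T\!\int\pi_t^p\dd a\dd t$
over admissible policies with $\E X^\pi_T=z$. The function $F_0$ is convex,
so it has a second-order Taylor expansion at almost every interior point of
its domain.

\begin{corollary}[Efficient frontier]\label{cor:frontier}
Let $z$ be such a point, and suppose that $w=z+F_0'(z)/2$ satisfies
Assumption~\ref{ass}. Then $F_\gamma(z)-F_0(z)\sim K\eps$, with $K$ computed
for this $w$.
\end{corollary}

\begin{proof}
The least value of $\E(X_T-w)^2$ at mean $y$ is
$\varphi(y)=F_0(y)+(y-w)^2$. As in Lemma~\ref{lem:exist}, it is attained
with $\eta=0$. The function $\varphi$ is strictly convex and
$\varphi'(z)=0$. Hence $v_0=\varphi(z)$, $\E X^*_T=z$, and
$F_\gamma(z)-F_0(z)\ge v_\gamma-v_0$.

Conversely, the policies of Theorem~\ref{thm:main} have terminal mean
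$z+o(\sqrt\eps)$. To restore the mean, take a convex combination of their
wealth process with the classical minimizer at mean $z+\sqrt\eps$ or
$z-\sqrt\eps$. The latter needs weight $o(1)$ and has excess risk
$\varphi(z\pm\sqrt\eps)-v_0=O(\eps)$. By convexity, the risk increases by at
most $o(\eps)$. The term $\E P_{0,T}$ is multiplied by $1+o(1)$.
\end{proof}

\noindent\textbf{The case of $p=1$.}
Under Shannon entropy, the objective is
$\E(X^\pi_T-w)^2+\gamma\,\E\int_0^T\!\int\pi_t\log\pi_t\dd a\dd t$. It is
bounded below by \eqref{eq:apriori} and the Gaussian entropy bound, and it
is finite for the Gaussian policy with wealth $x_0R_te^{B_t-t/2}$. The
unconstrained cost is $\gamma T/2$. The next bound, a dynamic analogue of
one for Gibbs measures on convex bodies \cite{KV}, shows that the change of
order is specific to $p>1$.

\begin{proposition}
For $p=1$, admissible policies $\pi^\gamma$ that are optimal up to
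$o(\gamma)$ satisfy $\E(X^{\pi^\gamma}_T-w)^2-v_0\le(T+o(1))\gamma$.
\end{proposition}

\begin{proof}
Denote the left side by $c_\gamma$, and fix $\theta\in(0,1)$. Contract each
$\pi^\gamma_t$ by the factor $\theta$ toward the action of $X^*$. The new
wealth process $X^*+\theta(X^{\pi^\gamma}-X^*)$ is solvent, and its excess
risk is at most $\theta c_\gamma$. The entropy decreases by
$\log\frac1\theta$ at each time. Thus
$(1-\theta)c_\gamma\le\gamma T\log\frac1\theta+o(\gamma)$. Divide by
$(1-\theta)\gamma$, and let $\gamma\downarrow0$ and then $\theta\uparrow1$.
\end{proof}

\noindent\textbf{The case of $p=2$.}
Here $\kappa=3/(5\sqrt5)$. With a single regime, the classical solution is
$X^*_T=(w-yZ_T/2)_+$, where $y>0$ is determined by $\E[Z_TX^*_T]=x_0$
\cite{BJPZ}. Then $Y=yZ$, and $|\rho|\sqrt{2\ell_*}$ equals
$\zeta_*=\log^+(yZ_T/(2w))$, the positive part of a Gaussian variable.
With $\Lambda(0)=0$, Theorem~\ref{thm:main} becomes
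\[
v_\gamma-v_0\ \sim\
\Big(\frac{6w\sigma}{5\sqrt5\,|\rho|^3}\Big)^{1/2}
\E\big[\zeta_*^{3/2}\Lambda(\zeta_*)\big]\;
\frac{\sqrt\gamma}{(\log\frac1\gamma)^{3/4}} .
\]
By Lemma~\ref{lem:plan}(ii), the ratio of $\Lambda(\zeta)$ to
$2^{5/4}(e^\zeta-1)^{1/2}$ lies between $3\sqrt3/16$ and $1$.

\section{Conclusion}

Under bankruptcy prohibition, the cost of Tsallis exploration in a
regime-switching MV problem has order
$\gamma^{1/p}(\log\frac1\gamma)^{-(p+1)/(2p)}$ instead of
$\gamma^{2/(p+1)}$. The leading term arises shortly before maturity, on the
paths where the classical investor is ruined. Regime switching enters it
through the joint law of the terminal regime and the speed of ruin.

We have characterized $\Lambda$ as the value of a control problem and
bounded it within a constant factor, but we have no closed form for it. We
also give no estimate of the next term in the expansion, and our proof does
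not cover regimes with zero Sharpe ratio.

\end{document}
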